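\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\SAS}{\textsf{SAS}}
\newcommand{\Uopt}{U^{\mathsf{opt}}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}

\begin{document}

\title{A Benes Packet Network with an Order-Optimal Worst-Case Utility--Delay Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Benes network joins $N$ inputs to $N$ outputs through $2\log_2N-1$ columns of $2\times2$ modules. Huang and Walrand gave an algorithm that approaches its maximum utility with four queues per module. Their backlog bounds are polynomial in $N$ and cover only the first half of the network.

We show that four first-in-first-out queues per module also suffice for the optimal order of delay. For bounded arrivals that are i.i.d.\ over time and concave utilities of slope at most $\beta$, our algorithm loses at most $\epsilon\beta$ utility per input and delivers \emph{every} admitted packet within $O(\log N+\nu/\epsilon)$ slots. Here $\nu$ is a bound on the burstiness of the arrivals. For independent flows it can be taken to be the peak number of arrivals per flow and slot. No other statistics are needed. On some instances, every policy with this utility loss has average delay $\Omega(\log N+\nu/\epsilon)$. The algorithm requires the inputs to share the destinations of their packets. A variant with local routing has the same utility and mean delay $O((\nu/\epsilon)\log(\nu/\epsilon)\log N)$.
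\end{abstract}

\section{Introduction}
A data center network should share its capacity fairly, deliver packets quickly, and be built from switches that stay simple as the network grows. These goals compete. High utility calls for nearly full links, and a packet that crosses many nearly full links may wait at each of them.

Huang and Walrand \cite{hw} study this problem on an $N\times N$ Benes network. Their Grouped-Backpressure (\textsf{G-BP}) algorithm uses four queues per module. Its utility loss is bounded in \cite[Theorem 2]{hw} by $B/V+N\beta\eta$, where $V$ and $\eta$ are control parameters, $\beta$ bounds the slopes of the utilities, and $B=\Theta(N^3A_{\max}^2)$ when at most $A_{\max}$ packets arrive per flow and slot. If the parameters are set to guarantee a loss of $\epsilon\beta N$, the queue bounds in their proof reach order $N^3A_{\max}^2/\epsilon$ per module. No bound is given for the queues in the second half of the network, and delay is studied by simulation.

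Several other lines of work bear on the problem. \cite{sk} designs backpressure for Benes fabrics at a cost of $O(N)$ per module. \cite{st} proves mean delay $O(\epsilon^{-1}\log N)$ on a butterfly at load $1-\epsilon$, for Poisson arrivals with random destinations. \cite{bfu} obtains mean delay $O(\log N)$ with bounded buffers, at a constant fraction of the butterfly's capacity. A Benes network can also be run as a crossbar with $N$ queues per input. For crossbars at load $1-\epsilon$, \cite{nmc} achieves mean delay $O(\epsilon^{-2}\log N)$, \cite{swz} achieves $O(1/\epsilon)$ when $1/\epsilon\ge N^2$, and \cite{aw} achieves $O(\epsilon^{-1-\delta}\log(N/\epsilon))$ for uniform traffic and any fixed $\delta>0$. For general networks, \cite{fast} and \cite{sn} obtain delays logarithmic in $1/\epsilon$ under additional assumptions on the instance, with constants that depend on it. \cite{yn} obtains a vanishing utility loss and bounded per-flow queues when sources can send at any chosen rate. However, none of these works determines the delay that a Benes network needs as a joint function of its size and its utility loss.

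In this paper, we determine the worst-case value of that delay up to a constant factor. Our algorithm, Stamp-and-Sort (\SAS), works in the model of \cite{hw} and keeps at most four first-in-first-out (FIFO) queues per module. For independent flows, it loses at most $\epsilon\beta N$ utility and delivers every admitted packet within
\[
O(\log N+A_{\max}/\epsilon)
\]
slots. Thus the costs of size and of accuracy \emph{add}. For dependent flows, a burstiness parameter $\nu$ replaces $A_{\max}$. We prove a matching lower bound, which holds for the average delay of policies with any number of queues and with knowledge of the future. \SAS{} computes paths from destinations shared among the input servers, so we also analyze a variant with purely local routing. Its mean delay is still logarithmic in $N$.

We build on several known ideas. The admission control uses auxiliary variables \cite{nml}, online gradient steps \cite{zink}, and requests and grants as in \cite{ck}. Paths are chosen by the halving principle of the looping algorithm \cite{otw}, in the form of a lemma of Nash-Williams \cite{nw}. Spreading traffic through a first half without queueing is the idea of the load-balanced switch \cite{clj}. Our forwarding rule is a form of stop-and-go queueing \cite{gol}, with window lengths that halve as in serial time-slot interchangers \cite{jllr}. The local variant uses random paths \cite{vb} with Ranade's ordered merging and delay sequences \cite{ran}. The main new step is an online construction of paths and time stamps that wastes only two slots per frame and that two FIFO queues per link can follow.

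Section \ref{s:model} gives the model and Section \ref{s:label} the labeling. Section \ref{s:parts} develops the components of \SAS. Section \ref{s:alg} states the algorithm and our theorems, and Section \ref{s:end} concludes. The proofs are in the appendices.

\section{System model}\label{s:model}
A Benes network connects $N=2^n$ input servers to $N$ output servers, where $n\ge2$. We call these $2N$ servers \emph{ports}. Time is slotted and the network starts empty. Each link carries one packet per slot. A packet admitted or received in slot $t$ can be sent from slot $t+1$ on. We write $[a]^+=\max(a,0)$.

\subsection{Admission control and flow utility}
A flow is a pair $i=(s,d)$ of an input and an output. We write $i\sim v$ if port $v$ is one of its ends. In slot $t$, $A_i(t)\in\{0,\dots,A_{\max}\}$ packets of flow $i$ arrive. The vectors $\bv A(t)$ are i.i.d.\ over time with unknown mean $\bv\lambda$, and their entries may be dependent. The policy admits $R_i(t)\le A_i(t)$ of these packets and rejects the others. Admitted packets cannot be dropped.

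We say that the arrivals have \emph{burstiness at most} $\nu$, where $\nu\ge1$, if
\begin{equation}\label{e:nu}
\sum_{j\sim v}\big[\mathrm{Cov}(A_i(t),A_j(t))\big]^+\le\nu\lambda_i\qquad\text{for all ports $v$ and flows $i\sim v$.}
\end{equation}
Each term is at most $A_{\max}\lambda_i$. Hence $\nu=NA_{\max}$ is always valid, and $\nu=A_{\max}$ is valid for independent flows.

Flow $i$ has a concave nondecreasing utility $U_i$ on $[0,\infty)$ with slope at most $\beta$. Let $U(\bv r)=\sum_iU_i(r_i)$. The utility of a policy is
\[
\underline U=\liminf_{t\to\infty}U(\bar{\bv r}(t)),\qquad \bar r_i(t)=\frac1t\sum_{t'<t}\E[R_i(t')].
\]
This agrees with \cite{hw}, where the limits are assumed to exist.

\subsection{Delay and objective}
The network is \emph{stable} if its time-average expected backlog is finite. No stabilizing policy has utility above
\[
\Uopt=\max\Big\{U(\bv r):\ \bv0\le\bv r\le\bv\lambda,\ \ \sum_{i\sim v}r_i\le1\text{ for all }v\Big\}.
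\]
Note that $\Uopt-U(\bv0)\le\beta N$, so $\beta N$ is the natural scale of the utility.

The \emph{delay} of a packet is the slot in which it crosses its last link minus the slot of its admission. The \emph{average delay} is the limit superior, as $t\to\infty$, of the expected total delay of the packets admitted before $t$ divided by their expected number. We seek $\underline U\ge\Uopt-\epsilon\beta N$ with the least possible delay.

\section{Benes network structure and labeling}\label{s:label}
Number the inputs and the outputs from $0$ to $N-1$. The network consists of a first column, two Benes subnetworks of half the size, and a last column. Input $s$ is attached to module $\lfloor s/2\rfloor$ of the first column, which feeds input $\lfloor s/2\rfloor$ of each subnetwork. The outputs are attached symmetrically. The recursion ends at single $2\times2$ modules, which form the middle column, column $n$.

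A path from $s$ to $d$ is therefore a word $x_1\cdots x_{n-1}$ of binary choices of subnetworks. For $0\le k\le n-1$, its \emph{entry link} and \emph{exit link} of \emph{level} $k$ are the links by which it enters and leaves the subnetwork $x_1\cdots x_k$. They are labeled
\[
(\lfloor s/2^k\rfloor,\ x_1\cdots x_k)\qquad\text{and}\qquad(\lfloor d/2^k\rfloor,\ x_1\cdots x_k).
\]
A packet crosses entry links of levels $0,\dots,n-1$ and then exit links of levels $n-1,\dots,0$, for a total of $2n$ links. Its module in column $k\le n-1$ is $(\lfloor s/2^k\rfloor,x_1\cdots x_{k-1})$, and $x_k$ selects the outgoing link there.

A \emph{block} of level $k$ is a set of $2^k$ outputs that share the value $\lfloor d/2^k\rfloor$. We write an exit link as $(\cB,x_1\cdots x_k)$, where $\cB$ is a block of level $k$. For $k\ge1$, its two \emph{successors} are $(\cB',x_1\cdots x_{k-1})$ and $(\cB'',x_1\cdots x_{k-1})$, where $\cB'$ and $\cB''$ are the halves of $\cB$.

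\section{Intuition and key components of Stamp-and-Sort}\label{s:parts}
The algorithm has one parameter, a power of two $V\ge8$. We set
\[
F=8V,\qquad M=F/2,\qquad \eta=2/F,\qquad \rho=1-\eta.
\]
All choices left open below are made by fixed deterministic rules.

\subsection{The idea}
We route packets in frames of $F$ slots. If each frame had to fit the outputs on its own, random fluctuations would cost a fraction of order $F^{-1/2}$ of the traffic. To lose only order $1/F$, we let part of each frame wait for one more frame in the middle column.

Spending a frame in each later column would give delay of order $nF$. We therefore choose the paths together with \emph{stamps}, which describe a schedule with constant waiting per column after the middle. To follow that schedule directly, a middle module would have to reorder a whole frame. Instead, the following columns share this work as a radix sort. Each pass uses two queues per link and takes half as long as the previous pass, so the whole sort takes $O(F)$ slots.

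\subsection{The admission prices and the port counters}
Time is divided into epochs of $T=144N^3A_{\max}^2V^2$ slots. We keep a price $y_i$ for each flow and a price $y_v$ for each port, all reset to zero when an epoch starts. In slot $t$, for each flow $i=(s,d)$, choose
\begin{equation}\label{e:primal}
\gamma_i(t)\in\arg\max_{0\le\gamma\le1}\{U_i(\gamma)-y_i(t)\gamma\},\qquad I_i(t)=\mathbf 1\{y_i(t)>y_s(t)+y_d(t)\}.
\end{equation}
Define the vector $\bv g(t)$ by
\[
g_i(t)=\gamma_i(t)-I_i(t)A_i(t),\qquad g_v(t)=\sum_{i\sim v}I_i(t)A_i(t)-1.
\]
The next price vector is $\bv y(t)+\alpha\bv g(t)$ with each entry clipped to $[0,2\beta]$, where $\alpha=\beta/(8N^2A_{\max}^2V)$.

Let $\pi_i(t)$ be the average of $I_i$ over the epoch before the one containing $t$, with $\pi_i(t)=0$ in the first epoch. Each packet of flow $i$ that arrives in slot $t$ becomes a \emph{request} independently with probability $\pi_i(t)$.

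Port $v$ keeps a counter $q_v$, initially zero. Of the $X_v(t)$ requests of flows $i\sim v$ in slot $t$, it grants $Z_v(t)$, where
\begin{equation}\label{e:counter}
Z_v(t)=\min\{X_v(t),\lfloor V+\rho-q_v(t)\rfloor\},\qquad q_v(t+1)=[q_v(t)+Z_v(t)-\rho]^+.
\end{equation}
A packet is admitted if it is a request and both of its ports grant it.

\begin{lemma}\label{l:admit}
(a) For every arrival sequence, at most $\rho L+V$ packets with a given source, or with a given destination, are admitted in any $L$ consecutive slots. (b) For i.i.d.\ arrivals satisfying (\ref{e:nu}), $\underline U\ge\Uopt-4\nu\beta N/V$. $\Diamond$
\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\subsection{Frames, batches and rounds}
Let $t(p)$ be the admission slot of packet $p$. Each input server lists its packets in order of admission and sets
\[
u(p)=\max\{t(p),\,u(p^-)+1\},
\]
where $p^-$ is the preceding packet. For the first packet, $u(p)=t(p)$. \emph{Frame} $f\ge0$ consists of the packets with $fF\le u(p)<(f+1)F$. Let $m_d(f)$ be the number of them destined for $d$, and define
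\[
z_d(-1)=0,\qquad z_d(f)=[z_d(f-1)+m_d(f)-(F-2)]^+.
\]

\begin{lemma}\label{l:frame}
We have $0\le u(p)-t(p)\le V$ and $0\le z_d(f)\le F/4$. $\Diamond$
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

We divide frame $f$ into a \emph{prompt batch} and a \emph{deferred batch}. For each output $d$, they contain exactly
\[
3F/4-2-z_d(f-1)\qquad\text{and}\qquad F/4+z_d(f)
\]
\emph{items}, respectively. These two numbers add up to at least $m_d(f)$. Each packet of the frame is one item, and the remaining items are dummies. A dummy has a destination but no source, and is never transmitted. \emph{Round} $f$ consists of the prompt batch of frame $f$ and the deferred batch of frame $f-1$. For round $0$, we use a frame $-1$ whose only batch is deferred and has $F/4$ dummies per output.

For a batch $\cX$ and a block $\cB$ of level $k$, let $\cX_\cB$ be the set of items destined for $\cB$. The \emph{density} of the batch on $\cB$ is $\theta=|\cX_\cB|/(2^kM)$. The density on a block is the mean of the densities on its halves. By Lemma \ref{l:frame}, the densities $\theta^{\mathsf d}$ and $\theta^{\mathsf p}$ of the deferred and prompt batches of a round satisfy, on every block,
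\begin{equation}\label{e:density}
\tfrac12\le\theta^{\mathsf d}\le1,\qquad \theta^{\mathsf p}\ge\tfrac12,\qquad\theta^{\mathsf d}+\theta^{\mathsf p}=2-2/M.
\end{equation}

\subsection{Paths and stamps}\label{s:stamps}
A family of sets is \emph{laminar} if any two members are disjoint or nested. We use the following case of a lemma of Nash-Williams \cite{nw}.

\begin{lemma}\label{l:laminar}
Given two laminar families on a finite set, the elements can be colored $0$ and $1$ so that, in each member of either family, the two color counts differ by at most one. $\Diamond$
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

In each round, each exit link has $M$ \emph{cells}, numbered $1,\dots,M$. A cell stands for two slots. On a link of even level, cell $c$ belongs to the deferred batch if $\lceil\theta^{\mathsf d}c/2\rceil>\lceil\theta^{\mathsf d}(c-1)/2\rceil$, and to the prompt batch otherwise. Here $\theta^{\mathsf d}$ is the density on the link's block. To \emph{stamp} a list of items of one batch on such a link, we give the first two items the number of the batch's first cell, the next two the number of its second cell, and so on.

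We now give every item of frame $f$ a word $x_1\cdots x_{n-1}$ and stamps $\tau_0,\dots,\tau_{n-1}$. First, obtain $\tau_0$ by stamping the items of each batch on each exit link of level $0$, in any order. Then do the following for $k=1,\dots,n-1$.
\begin{enumerate}
\item Let the first family consist of the groups of real packets that have the same value of $u$ and the same module in column $k$.
\item Let the second family contain, for each of the two batches $\cX$ of the frame and each word $x$ of length $k-1$, the following sets:
\begin{itemize}
\item for each block $\cB$ of level at least $k$, the set $\cX_{\cB,x}$ of items of $\cX_\cB$ whose word so far is $x$;
\item if $k$ is odd, the sets $\{p\in\cX_{\cB,x}:\tau_{k-1}(p)=c\}$, for all $c$ and all $\cB$ of level $k-1$;
\item if $k$ is even, the sets $\{p\in\cX_{\cB,x}:\tau_{k-1}(p)\le c\}$, for all $c$ and all $\cB$ of level $k$.
\end{itemize}
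\item Both families are laminar. Let $x_k$ be the coloring given by Lemma \ref{l:laminar}.
\item If $k$ is odd, set $\tau_k=\tau_{k-1}$. If $k$ is even, list the items of each batch on each exit link of level $k$ by nondecreasing $\tau_{k-1}$, and stamp the list to obtain $\tau_k$.
\end{enumerate}
The computation uses only frame $f$ and the numbers $z_d(f-1)$ and $z_d(f)$. All of these are known at the end of slot $(f+1)F-1$.

\begin{lemma}\label{l:stamps}
Stamping never runs out of cells, and the following hold.
\begin{itemize}
\item[(a)] Packets with the same value of $u$ never share an entry link.
\item[(b)] On each exit link of level $k$, at most two items of a round have the same stamp $\tau_k$.
\item[(c)] For every item and every $k\ge1$, $\tau_k=\tau_{k-1}$ if $k$ is odd, and $|\tau_k-\tau_{k-1}|\le10$ if $k$ is even. $\Diamond$
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

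\subsection{Queue structure and windows}
Set $w_n=w_{n-1}=M$ and $o_{n-1}=0$. For $k=n-1,\dots,1$, define
\[
(w_{k-1},o_{k-1})=\begin{cases}(\max\{w_k/2,32\},\ o_k),&k\text{ odd},\\(w_k,\ o_k+10),&k\text{ even}.\end{cases}
\]
Every $w_k$ is a power of two and is at least $32$. Let $b_n=F+n-1$ and $b_{k-1}=b_k+2w_k$. \emph{Window} $j$ of level $k$ is the interval of slots
\[
[\,b_k+2w_kj,\ \ b_k+2w_k(j+1)\,).
\]
For a packet $p$ of round $f$ and $0\le k\le n-1$, define
\[
\hat\tau_k(p)=fM+\tau_k(p)-1+o_k,\qquad\omega_k(p)=\lfloor\hat\tau_k(p)/w_k\rfloor.
\]
Each exit link has two FIFO queues, numbered $0$ and $1$. A packet that needs an exit link of level $k$ joins queue $\omega_k(p)\bmod2$ of that link. Each entry link has one FIFO queue. Hence a module has at most four queues, and an input server has one.

\section{The Stamp-and-Sort algorithm (\SAS)}\label{s:alg}

\subsection{Constructing \SAS}
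The components combine as follows.

\underline{\textsf{Stamp-and-Sort (SAS)}}
\begin{itemize}
\item \underline{\textsf{Admission Control:}} In every slot, update the prices, draw the requests, and admit those granted by both ports under (\ref{e:counter}).
\item \underline{\textsf{Path Selection:}} At the end of slot $(f+1)F-1$, compute the paths and stamps of frame $f$ as in Section \ref{s:stamps}. Each packet carries its path and window numbers.
\item \underline{\textsf{Entry Links:}} Packet $p$ leaves its input server in slot $u(p)+F$. Modules in columns $1$ to $n-1$ forward each packet in the slot after they receive it.
\item \underline{\textsf{Exit Links:}} In each slot of window $j$, an exit link of level $k$ sends the head of its queue $j\bmod2$ if that packet has $\omega_k=j$. Otherwise it is idle. $\Diamond$
\end{itemize}

\subsection{Performance analysis}
Our main result is the following.

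\begin{theorem}\label{t:main}
Let $V\ge8$ be a power of two. Under \SAS:
\begin{itemize}
\item[(i)] For every arrival sequence, every admitted packet has delay at most
\[
65V+75\log_2N.
\]
\item[(ii)] No node ever stores more than $48V$ packets. Outside a set of at most $2\log_2V$ columns, no module stores more than $384$ packets.
\item[(iii)] If the arrivals are i.i.d.\ over time with burstiness at most $\nu$, then
\[
\underline U\ge\Uopt-\frac{4\nu\beta N}{V}.\quad\Diamond
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

In particular, the whole network is stable.\footnote{In \cite{hw}, stability of the second half is derived from Lemma 4 there, which asserts that bounded arrivals with long-run rate below the service rate give a stable queue. That hypothesis is too weak: two arrivals per slot during the intervals $[8^k,8^k+4^k)$, and none otherwise, have rate zero but an unbounded time-average queue. We do not use that lemma.} For $0<\epsilon\le1/2$, take the least power of two $V\ge4\nu/\epsilon$. The utility loss is then at most $\epsilon\beta N$, and every delay is at most $75\log_2N+520\nu/\epsilon$. For independent flows, the largest buffer is $O(A_{\max}/\epsilon)$ whatever the size of the network, in place of the order $N^3A_{\max}^2/\epsilon$ in \cite{hw}.

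The next theorem shows that both terms of the delay are necessary.

\begin{theorem}\label{t:lower}
Let $\nu=mA_{\max}$ for an integer $1\le m\le N/2$. There is an instance with linear utilities of slope $\beta$ and i.i.d.\ arrivals of burstiness at most $\nu$ with the following property. For every $0<\epsilon\le1/24$, every policy with $\underline U\ge\Uopt-\epsilon\beta N$ has average delay at least
\[
2\log_2N-1+\frac{\nu}{216\,\epsilon}.
\]
This holds even if the policy knows all future arrivals. If $m=1$, the flows are independent. $\Diamond$
\end{theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

Consequently, for $A_{\max}\le\nu\le NA_{\max}$ and $\epsilon\le1/24$, the best delay that can be guaranteed over all instances of burstiness at most $\nu$ is $\Theta(\log N+\nu/\epsilon)$. It is $\Theta(\log N+A_{\max}/\epsilon)$ for independent flows, and $\Theta(NA_{\max}/\epsilon)$ under arbitrary dependence. These are worst-case statements, and particular instances can allow smaller delay.

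\subsection{Discussion on implementation}
Admission control requires each input and each output to exchange a constant number of values per slot, including a request count and its answer. We assume that these exchanges finish within the slot. Theorem 2 of \cite{hw} likewise assumes that the inputs know the current counters of all outputs. Our epochs are long, but their length affects only the time needed to approach the utility guarantee. The delay bound holds from the first slot.

For path selection, each input server can announce the destination of $p$ to the other input servers in slot $u(p)$. Every input server can then run the same deterministic computation. It handles $O(N)$ control values per slot, as under \textsf{G-BP}, and the modules need only a common clock. The cost is that each input server, or else one shared controller, must process the whole frame.

If this cost is too high, one can keep the admission control and route locally. Each packet chooses its word uniformly and independently. The $j$th packet admitted by input $s$ in slot $t$, counting from zero, receives the \emph{key} $(tN+s)NA_{\max}+j$. Each link $e$ keeps a marker $\phi_e(t)$, initially $-1$. Let $\psi_e(t)$ be the smaller marker of the two links that feed $e$. If $e$ leaves an input server, let $\psi_e(t)=tN^2A_{\max}-1$. In slot $t$, link $e$ sends its waiting packet of least key if that key is at most $\psi_e(t)$. It then sets $\phi_e(t+1)$ to the largest integer that is at most $\psi_e(t)$ and is below the keys of all packets still waiting for $e$. Thus routing needs only one value per slot between neighbors.

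\begin{theorem}\label{t:local}
The local variant needs at most four FIFO queues per module, is stable, and satisfies Theorem \ref{t:main}(iii). Given the admitted traffic, every packet has expected delay at most $2n+20nV\ln(11V)$. $\Diamond$
\end{theorem}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

\section{Conclusion}\label{s:end}
With four FIFO queues per module, a Benes network under i.i.d.\ arrivals of burstiness at most $\nu$ can come within $\epsilon\beta N$ of its optimal utility while delivering every admitted packet in $O(\log N+\nu/\epsilon)$ slots. This order is optimal in the worst case. We have not optimized the constants, and we leave open whether purely local routing can achieve the same order.

\section*{Appendix A -- Proof of Lemma \ref{l:admit}}
\begin{IEEEproof}
(\textbf{Part (a)}) By (\ref{e:counter}), $0\le q_v(t)\le V$ and $Z_v(t)\le\rho+q_v(t+1)-q_v(t)$. Summing over $L$ slots bounds the grants of port $v$, and hence its admitted packets, by $\rho L+V$.

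(\textbf{Part (b), prices}) Define
\[
\Psi(\bv r)=U(\bv r)-2\beta\sum_v\Big[\sum_{i\sim v}r_i-1\Big]^+,
\]
and let $a_i(t)=\lambda_i\pi_i(t)$. We first show that, for every slot $t$ after the first epoch,
\begin{equation}\label{e:psi}
\E[\Psi(\bv a(t))]\ge\Uopt-\beta N/V.
\end{equation}
Fix an epoch, and let sums over $t$ run over its $T$ slots. Every $\bv y\in[0,2\beta]^{N^2+2N}$ has Euclidean norm at most $Y=3\beta N$, and $\|\bv g(t)\|\le G=2N^{3/2}A_{\max}$. Our parameters satisfy $\alpha=Y/(G\sqrt T)$ and $2YG/\sqrt T=\beta N/V$. Clipping does not increase the distance to $\bv y$, so, before any reset,
\[
\|\bv y(t+1)-\bv y\|^2\le\|\bv y(t)-\bv y\|^2-2\alpha\langle\bv y-\bv y(t),\bv g(t)\rangle+\alpha^2G^2.
\]
Summing gives $\sum_t\langle\bv y-\bv y(t),\bv g(t)\rangle\le YG\sqrt T$, on every sample path and for all $\bv y$ in the box.

Let $\bar{\bv g}(t)$ be $\bv g(t)$ with $\bv A(t)$ replaced by $\bv\lambda$. The vectors $\bv\xi(t)=\bv g(t)-\bar{\bv g}(t)$ are martingale differences with $\E\|\bv\xi(t)\|^2\le G^2$. The choice (\ref{e:primal}) maximizes $U(\bv\gamma)-\langle\bv y(t),\bar{\bv g}\rangle$ over all $\gamma_i,I_i\in[0,1]$. Let $\bv r^*$ attain $\Uopt$. The alternative $\gamma_i=r_i^*$, $I_i=r_i^*/\lambda_i$ (with $0/0=0$) makes $\bar{\bv g}\le\bv0$. Hence $U(\bv\gamma(t))-\langle\bv y(t),\bar{\bv g}(t)\rangle\ge\Uopt$. It follows that, for all $\bv y$ in the box,
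\[
\sum_t\big[U(\bv\gamma(t))-\langle\bv y,\bar{\bv g}(t)\rangle\big]\ge T\Uopt-YG\sqrt T-Y\Big\|\sum_t\bv\xi(t)\Big\|-\sum_t\langle\bv y(t),\bv\xi(t)\rangle.
\]
The right side has expectation at least $T\Uopt-2YG\sqrt T$. On the left, take $\bv y$ equal to $2\beta$ where $\sum_t\bar{\bv g}(t)$ is positive, and zero elsewhere. Let $\bar{\bv\gamma}$ be the epoch average of $\bv\gamma(t)$, and let $\bv a$ be the value of $\bv a(t)$ in the next epoch. By concavity and the bound on the slopes, the left side divided by $T$ is at most
\[
U(\bar{\bv\gamma})-2\beta\sum_i[\bar\gamma_i-a_i]^+-2\beta\sum_v\Big[\sum_{i\sim v}a_i-1\Big]^+\le\Psi(\bv a).
\]
This proves (\ref{e:psi}).

(\textbf{Part (b), refusals}) Let $\delta=(1+\nu)/(2(V-1))$. If $\delta>1$, then $V<2\nu$, and the claim follows from $\Uopt-U(\bv0)\le\beta N$. So assume $\delta\le1$.

Given the history before slot $t$, $X_v(t)$ has mean $\ell=\sum_{i\sim v}a_i(t)$. By (\ref{e:nu}), its variance is
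\[
\sum_{i\sim v}\pi_i(1-\pi_i)\lambda_i+\sum_{i,j\sim v}\pi_i\pi_j\mathrm{Cov}(A_i,A_j)\le(1+\nu)\ell.
\]
Define $\Phi\ge0$ on the real line by $\Phi(0)=0$ and $\Phi'(q)=\min\{[q]^+/(V-1),1\}$. If $X_v(t)>Z_v(t)$, then $q_v(t)+Z_v(t)-\rho>V-1$, and $\Phi$ has slope one from there on. Since $\Phi$ also vanishes on the negative axis, in all cases
\[
\Phi(q_v(t)+X_v(t)-\rho)=\Phi(q_v(t+1))+X_v(t)-Z_v(t).
\]
The derivative $\Phi'$ lies in $[0,1]$ and has Lipschitz constant $1/(V-1)$. Expanding around $q_v(t)+\ell-\rho$, the conditional mean of the left side is at most
\[
\Phi(q_v(t))+[\ell-\rho]^++\delta\ell\le\Phi(q_v(t))+2[\ell-1]^++\eta+\delta.
\]
Summing over slots, the $\Phi$ terms telescope. So the expected number of refusals by $v$ before slot $t$ is at most the expected sum of $2[\ell-1]^++\eta+\delta$ over those slots.

Every request that is not admitted is refused by some port. By concavity and the bound on the slopes,
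\[
U(\bar{\bv r}(t))\ge\frac1t\sum_{t'<t}\E[\Psi(\bv a(t'))]-2N\beta(\eta+\delta).
\]
Now apply (\ref{e:psi}). Since $V\ge8$ and $\nu\ge1$, we have $1/V+2\eta+2\delta\le(\tfrac32+\tfrac87(1+\nu))/V\le4\nu/V$, which proves (b).
\end{IEEEproof}

\section*{Appendix B -- Proofs of Lemmas \ref{l:frame} and \ref{l:laminar}}
\begin{IEEEproof}
(Lemma \ref{l:frame}) Clearly $u(p)\ge t(p)$. Let $p'$ be the last packet up to $p$ in the server's list with $u(p')=t(p')$. Suppose there are $j$ packets from $p'$ through $p$. Then $u(p)=t(p')+j-1$, and Lemma \ref{l:admit}(a) gives $j\le t(p)-t(p')+1+V$. Hence $u(p)\le t(p)+V$.

It follows that the packets of any $j$ consecutive frames were admitted within $jF+V$ consecutive slots. At most $\rho(jF+V)+V\le j(F-2)+2V$ of them go to $d$. Unrolling the recursion for $z_d$ back to its last zero gives $z_d(f)\le2V=F/4$.
\end{IEEEproof}

\begin{IEEEproof}
(Lemma \ref{l:laminar}) Process the members of one family by increasing size. In each member, pair up the elements that are still unpaired until at most one is left. By laminarity, each member is then a union of pairs and at most one further element. Do the same, separately, for the other family. The union of the two matchings has no odd cycle. A proper two-coloring of it splits every pair, and so has the required property.
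\end{IEEEproof}

\section*{Appendix C -- Proof of Lemma \ref{l:stamps}}
\begin{IEEEproof}
Fix a batch $\cX$ and an exit link $e=(\cB,x_1\cdots x_k)$, and let $\theta$ be the density of $\cX$ on $\cB$. In each of the steps $1,\dots,k$, the sets $\cX_{\cB,x}$ are halved up to rounding. By induction, for $j\le k$, each word of length $j$ is carried by $\lfloor|\cX_\cB|/2^j\rfloor$ or $\lceil|\cX_\cB|/2^j\rceil$ items of $\cX_\cB$. Hence the number $n_e$ of items of $\cX$ on $e$ satisfies
\begin{equation}\label{e:count}
\lfloor\theta M\rfloor\le n_e\le\lceil\theta M\rceil.
\end{equation}

Suppose $k$ is even. For $0\le c\le M$, let $P(c)$ be twice the number of cells up to $c$ that belong to $\cX$ on $e$. Let $E(c)=2\lceil\theta^{\mathsf d}c/2\rceil-\theta^{\mathsf d}c$, which lies in $[0,2)$. By (\ref{e:density}),
\[
P(c)-\theta c=\begin{cases}E(c),&\cX\text{ deferred},\\ 2c/M-E(c),&\cX\text{ prompt}.\end{cases}
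\]
In both cases $|P(c)-\theta c|\le2$ and $P(M)\ge\theta M$. As $P(M)$ is an integer, (\ref{e:count}) gives $P(M)\ge n_e$. So there are enough cells.

(a) We use induction on the level. At level $0$, the packets of one server have distinct values of $u$. If the claim holds at level $k-1$, each group in the first family of step $k$ has at most two packets, because a module has two incoming links. Two packets in one group receive different bits $x_k$, and so use different links of level $k$.

(b) At an even level, each cell belongs to one batch and is given to at most two items. Let $k$ be odd, and consider the items of a round with stamp $c$ on a successor of $e$. There are at most two. If there are two, they belong to one batch and form a member of the second family, so only one of them uses $e$. Since $e$ has two successors, (b) follows.

(c) Only even $k\ge2$ needs proof. For a link $e$ of any level $k$, let $K_e(c)$ be the number of items of $\cX$ on $e$ with $\tau_k\le c$. At an even level, $K_e(c)=\min\{P(c),n_e\}$ and $n_e>\theta c-1$. Therefore
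\begin{equation}\label{e:even}
|K_e(c)-\theta c|\le2\qquad(k\text{ even}).
\end{equation}
At an odd level, let $e'$ and $e''$ be the successors of $e$. The items counted by $K_{e'}(c)$ form pairs with equal stamps, except for at most one item. The same holds for $e''$, and each pair puts exactly one item on $e$. Thus $K_e(c)$ is within $1$ of $\frac12(K_{e'}(c)+K_{e''}(c))$. Since $\theta$ is the mean of the densities on the two halves of $\cB$,
\begin{equation}\label{e:odd}
|K_e(c)-\theta c|\le3\qquad(k\text{ odd}).
\end{equation}

Now let $k\ge2$ be even, and let $\tilde K_e(c)$ count the items of $\cX$ on $e$ with $\tau_{k-1}\le c$. The items counted by $K_{e'}(c)+K_{e''}(c)$ form a member of the second family. So $\tilde K_e(c)$ is within $1/2$ of half their number, and (\ref{e:odd}) gives $|\tilde K_e(c)-\theta c|\le7/2$.

Let the $j$th item of the list on $e$ have $\tau_{k-1}=c$ and $\tau_k=c'$. The list is nondecreasing in both stamps, so
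\[
\tilde K_e(c-1)+1\le j\le K_e(c'),\qquad K_e(c'-1)+1\le j\le\tilde K_e(c).
\]
With (\ref{e:even}), these give $\theta(|c-c'|-1)\le9/2$. Since $\theta\ge1/2$, we obtain $|c-c'|\le10$.
\end{IEEEproof}

\section*{Appendix D -- Proof of Theorem \ref{t:main}}
\begin{IEEEproof}
Part (iii) is Lemma \ref{l:admit}(b).

(\textbf{Every packet is sent in its window}) By Lemma \ref{l:stamps}(a), packet $p$ crosses its entry link of level $k$ in slot $u(p)+F+k$ without conflict. Let $\omega_n(p)$ be the number of its frame. Then $p$ reaches the middle column during window $\omega_n(p)$ of level $n$.

For each $k=n,\dots,1$, one of the following holds for all packets:
\begin{itemize}
\item[(A)] $w_{k-1}=w_k$ and $\omega_{k-1}\in\{\omega_k,\omega_k+1\}$;
\item[(B)] $w_{k-1}=w_k/2$ and $\omega_{k-1}\in\{2\omega_k,2\omega_k+1\}$.
\end{itemize}
Indeed, $\omega_{n-1}$ is the round number, so (A) holds for $k=n$. For odd $k<n$, we have $\hat\tau_{k-1}=\hat\tau_k$, which gives (B) if $w_k>32$ and (A) otherwise. For even $k<n$, Lemma \ref{l:stamps}(c) gives $0\le\hat\tau_{k-1}-\hat\tau_k\le20<w_k$, so (A) holds.

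We show by downward induction that every packet $p$ crosses its exit link of level $k-1$ during window $\omega_{k-1}(p)$. We may assume that every packet reaches the queues of that link during its window $\omega_k$ of level $k$. Three facts follow.

First, $w_{k-1}\omega_{k-1}\ge w_k\omega_k$ in both cases, and $b_{k-1}=b_k+2w_k$. So a packet has arrived before its window of level $k-1$ begins.

Second, in both cases $\omega_{k-1}(p')\ge\omega_{k-1}(p)+2$ implies $\omega_k(p')>\omega_k(p)$, so $p'$ arrives after $p$. Packets in one queue have window numbers of equal parity. Hence each queue is sorted by $\omega_{k-1}$.

Third, a value of $\hat\tau_{k-1}$ determines the round and the stamp. By Lemma \ref{l:stamps}(b), at most $2w_{k-1}$ packets on a link share a value of $\omega_{k-1}$.

Now suppose all packets of windows before $j$ were sent on time. When window $j$ begins, all its packets are present and stand at the front of queue $j\bmod2$. The window has $2w_{k-1}$ slots, so all of them are sent. This completes the induction.

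(\textbf{Delay}) Among $w_0,\dots,w_{n-1}$, each value above $32$ occurs at most twice. Hence $\sum_{k<n}w_k\le4M+32n$, and
\[
b_0+2w_0=2F+n-1+2\sum_{k<n}w_k\le6F+65n.
\]
A packet of frame $f$ is in round $f$ or $f+1$, and $o_0\le5n$. So $2\hat\tau_0\le(f+2)F+10n$. The packet crosses its last link before slot
\[
b_0+2w_0(\omega_0+1)\le b_0+2w_0+2\hat\tau_0\le fF+8F+75n.
\]
By Lemma \ref{l:frame}, it was admitted no earlier than slot $fF-V$. Since $8F+V=65V$, this proves (i).

(\textbf{Buffers}) An input server sends one packet per slot, each within $V+F=9V$ slots of its admission. So it stores at most $9V$ packets. A module in columns $1$ to $n-1$ stores at most two. Consider a module that feeds exit links of level $k-1$. By (A) and (B), at most $6w_k$ slots pass from the start of a packet's window of level $k$ to the end of its window of level $k-1$. At most two packets arrive per slot, so the module stores at most $12w_k\le48V$ packets. Finally, $w_k=32$ for all but at most $1+2\log_2(M/32)\le2\log_2V$ values of $k$. This proves (ii).
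\end{IEEEproof}

\section*{Appendix E -- Proof of Theorem \ref{t:lower}}
\begin{IEEEproof}
Let $U_i(r)=\beta r$ for all $i$. Input $s$ has two groups of $m$ active flows. They go to the outputs $s,\dots,s+m-1$ and $s+m,\dots,s+2m-1$, modulo $N$. In each slot, each group fires independently with probability $1/(2\nu)$, and then each of its flows receives $A_{\max}$ packets. Condition (\ref{e:nu}) holds, since each flow is correlated only with the $m$ flows of its group. Every port has load exactly one, so $\Uopt=\beta N$. The assumption on $\underline U$ therefore says that the expected number of rejections before slot $t$ is at most $(\epsilon+o(1))Nt$.

Let $h=\lfloor1/(12\epsilon)\rfloor$, so that $h\ge2$ and $h\ge1/(18\epsilon)$. Let $L=\nu h^2$. In $L$ slots, an input receives $\nu W$ packets, where $W$ is binomial with mean $h^2$ and variance $\sigma^2\ge h^2/2\ge2$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. H\"older's inequality gives $\E|W-h^2|\ge\sigma^3/(4\sigma^4)^{1/2}=\sigma/2$. Hence
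\[
\E[\nu W-L]^+=\tfrac\nu2\,\E|W-h^2|\ge\nu h/6.
\]

Let $Q_s(t)$ be the number of admitted packets at input $s$ when slot $t$ begins. The input sends at most $L$ packets during $[t,t+L)$. So on every sample path, $Q_s(t+L)$ is at least $[\nu W-L]^+$ minus the number of its rejections in that interval. Each rejection lies in at most $L$ such intervals. Averaging gives
\[
\liminf_{t\to\infty}\frac1{Nt}\sum_{t'\le t}\sum_s\E[Q_s(t')]\ge\frac{\nu h}6-\epsilon\nu h^2\ge\frac{\nu h}{12}\ge\frac{\nu}{216\,\epsilon}.
\]
A packet counted in $Q_s$ in $j$ slots has delay at least $j+2n-1$. The expected number of packets admitted before $t$ is at most $Nt$. The theorem follows.
\end{IEEEproof}

\section*{Appendix F -- Proof of Theorem \ref{t:local}}
\begin{IEEEproof}
Admission does not depend on routing, so Lemma \ref{l:admit} applies and we may condition on the admitted traffic. By induction on $t$, every packet that uses $e$ and has key at most $\phi_e(t)$ has crossed $e$ before slot $t$. Likewise, every such packet with key at most $\psi_e(t)$ has reached the queues of $e$ before slot $t$. So the markers are nondecreasing and every link sends in order of keys. One FIFO queue for each pair of an incoming and an outgoing link therefore suffices.

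Let $C_e(\kappa)$ be the first slot $t$ with $\phi_e(t)\ge\kappa$, and let $C'_e(\kappa)$ be the first with $\psi_e(t)\ge\kappa$. For each key $\kappa$ there is a key $\kappa'\le\kappa$ such that
\begin{equation}\label{e:busy}
C_e(\kappa)\le C'_e(\kappa')+1+\#\{\text{packets on $e$ with keys in }(\kappa',\kappa]\}.
\end{equation}
If $C_e(\kappa)\le C'_e(\kappa)+1$, take $\kappa'=\kappa$. Otherwise $e$ sends a packet of key at most $\kappa$ in slot $C_e(\kappa)-1$. Let $\kappa'$ be the first key sent in the run of consecutive busy slots that ends there. The link was idle just before the run, so the run starts in slot $C'_e(\kappa')$. This gives (\ref{e:busy}).

Fix a packet with delay $D$. Apply (\ref{e:busy}) repeatedly, starting from its key and its last link. Each time, $C'_e(\kappa')$ equals $C_{e'}(\kappa')$ for a link $e'$ that feeds $e$. At an input server, it equals the admission slot of $\kappa'$ plus one. We obtain a path $e_1,\dots,e_{2n}$ and slots $t_0\le\dots\le t_{2n}$, where $t_{2n}$ is the packet's admission slot, such that
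\[
D\le2n+S-L,\qquad L=t_{2n}-t_0.
\]
Here $S$ is the number of packets that, for some $j$, use $e_j$ and were admitted in $[t_{j-1},t_j]$. No packet needs to be counted twice, because the key intervals from (\ref{e:busy}) are disjoint.

For a fixed path and fixed slots, $S$ is a sum of independent indicators. A link of level $k$ can be used only by the packets of $2^k$ ports, each with probability $2^{-k}$. So Lemma \ref{l:admit}(a) gives $\E S\le\rho L+2n(V+1)$. Let $\zeta=\ln(1+\eta)$, which is at least $\eta-\eta^2/2$. Then
\[
\E\,e^{\zeta(S-L)}\le e^{\eta\E S-\zeta L}\le e^{n-\eta^2L/2}.
\]
There are fewer than $2^{2n}$ paths ending in $e_{2n}$. Summing over them and over the $2n$ gaps $t_j-t_{j-1}\ge0$ yields
\[
\E\,e^{\zeta(D-2n)}\le e^n\big(2(1+2/\eta^2)\big)^{2n}\le e^n(66V^2)^{2n}\le(11V)^{4n}.
\]
Since $1/\zeta\le1+1/\eta\le5V$, Jensen's inequality gives the stated bound on $\E D$. The expected total delay of the packets admitted before slot $t$ is therefore $O(t)$, which proves stability.
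\end{IEEEproof}

\end{document}
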